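# Partial calmness and the complexity of simple bilevel optimization with a strongly convex outer objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a smooth strongly convex function over the solution set of a convex composite problem in a Hilbert space, without any error bound or qualification condition. To each problem we attach its *calmness profile*, the smallest penalty parameter that is exact up to a given tolerance. We propose an inertial method that uses only the two Lipschitz constants and the modulus of strong convexity. For all accuracies simultaneously, the number of steps it needs is bounded by an explicit integral of the profile.

For every prescribed majorant of the profile, no deterministic or randomized first-order method approaches the solution faster in the worst case, up to absolute constant factors in the step count and the accuracy. This lower bound assumes unrestricted dimension and an outer condition number of at least 2. Under these assumptions, a linearly convergent method exists for the class exactly when the majorant is bounded, that is, when it imposes partial calmness.

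## 1. Introduction

This paper concerns the number of gradient evaluations needed to solve the simple bilevel problem

$$\min\ h(x)\quad\text{s.t.}\quad x\in X^*, \tag{1.1}$$

in which $X^*$ is the solution set of

$$\min\ \varphi(x):=f(x)+g(x). \tag{1.2}$$

Here $h$ is $\sigma$-strongly convex, $f$ and $g$ are convex, and the gradients of $h$ and $f$ are Lipschitz with constants $L_h$ and $L_f$. We write $x^*$ for the solution, $h^*:=h(x^*)$ and $\varphi^*:=\min\varphi$.

Tikhonov regularization with parameter $1/t$ replaces (1.1)–(1.2) by the minimization of

$$\Phi_t:=h+t(\varphi-\varphi^*). \tag{1.3}$$

Sometimes a finite $t$ already yields $x^*$. This is the finite perturbation property of Mangasarian and Meyer [12]; see also [7, 8]. Its counterpart in general bilevel programming is the partial calmness condition of Ye and Zhu [24]. The property often fails, and when it holds the threshold is rarely known.

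Many algorithms therefore let the weight of $h$ vanish along a prescribed sequence, following Cabot [3] and Solodov [22]. Among them are BiG-SAM of Sabach and Shtern [18] and its inertial version iBiG-SAM, due to Shehu, Vuong and Zemkoho [21]. The latter paper is our starting point. It leaves open how fast an inertial method approaches $x^*$. In a separate discussion, it draws attention to the resemblance between finite perturbation and partial calmness. We show that a quantitative form of partial calmness determines the best speed that can be guaranteed.

Two lines of later work are closest to ours. The first fixes $t$ from the constants in an error bound and, where needed, the target accuracy [6, 19]. The recent preprint [26] obtains sharp regularization bounds and iteration complexities through a value function, and we claim no novelty for measuring the regularization error in that way. The second line combines Nesterov's momentum with prescribed polynomial weights. It gives rates for both objectives under growth conditions, even for merely convex $h$ [2, 13], and strong convergence at the critical exponent [20]. Without some condition on the problem there is no uniform rate towards $h^*$ [25].

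Our aim is one method, and one complexity formula, for all problems of the form (1.1)–(1.2). Define the *calmness profile*

$$\tau(s):=\min\{t\ge0:\ \Phi_t(x)\ge h^*-s\ \text{ for all }x\in\operatorname{dom}g\},\qquad s>0.$$

It is always finite, and it is bounded exactly when the problem is partially calm. With $D$ a bound on the initial error, specified in (2.1), put

$$\mathcal N(\varepsilon):=\int_\varepsilon^D\sqrt{\frac{L_h+L_f\,\tau(s)}{\sigma}}\ \frac{ds}{s}. \tag{1.4}$$

We prove the following.

- **Upper bound (Theorem 3.5).** An inertial method that knows only $L_f$, $L_h$ and $\sigma$ satisfies $\frac\sigma2\|x_n-x^*\|^2\le\varepsilon$ and $|h(x_n)-h^*|\le\varepsilon$ for every $\varepsilon\in(0,D]$ and every $n\ge4000\,\mathcal N(\varepsilon/8)$. Its inner gap is $o(n^{-2})$ on every problem. It converges linearly on every partially calm problem.
- **Lower bound (Theorem 4.2).** Let $L_h\ge2\sigma$, prescribe any nonincreasing majorant of the profile, and let $\bar{\mathcal N}$ be the corresponding integral. If the dimension is unrestricted, every first-order method needs $\bar{\mathcal N}(200\varepsilon)/28$ oracle calls in the worst case to reach $\frac\sigma2\|x_n-x^*\|^2\le\varepsilon$. This holds even if the method is randomized and knows the majorant and $\varepsilon$.

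Thus, for these classes, not knowing the right penalty parameter costs only a constant factor. To our knowledge, neither such an adaptive bound nor a matching lower bound for arbitrary profiles was available.

Section 2 introduces the profile and recalls the estimate we need for inertial steps. The method is stated and analyzed in Section 3, and the lower bounds are proved in Section 4. Section 5 treats examples, including the two test classes of [21], and Section 6 contains final remarks.

## 2. General context and mathematical tools

### 2.1. Partial calmness and its profile

Throughout, $\mathcal H$ is a real Hilbert space. The hypotheses on the data are those of [21].

**Assumption 2.1.**

- (a) $f:\mathcal H\to\mathbb R$ is convex and has an $L_f$-Lipschitz gradient, with $L_f>0$.
- (b) $g:\mathcal H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.
- (c) $h:\mathcal H\to\mathbb R$ is $\sigma$-strongly convex, with $\sigma>0$, and has an $L_h$-Lipschitz gradient.
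- (d) $X^*\neq\emptyset$.

For $t>0$, let $z(t)$ be the minimizer of $\Phi_t$. For $t\ge0$, define the *penalty gap*

$$p(t):=h^*-\inf_{\operatorname{dom}g}\Phi_t .$$

It is finite, and it is nonnegative because $\Phi_t(x^*)=h^*$. As a supremum of nonincreasing affine functions, it is nonincreasing and lower semicontinuous.

We use partial calmness in its exact penalty form [24]: the problem is *partially calm* if $x^*$ is a local minimizer of $\Phi_t$ for some $t>0$. The following facts are standard; compare [8].

**Lemma 2.2.**

- (i) *We have $\frac\sigma2\|z(t)-x^*\|^2\le p(t)$ for $t>0$, and $p(t)\to0$ as $t\to\infty$. Hence $\tau$ is well defined and nonincreasing, and $p(t)\le s$ if and only if $t\ge\tau(s)$.*
- (ii) *The following are equivalent: the problem is partially calm; $z(t)=x^*$ for all large $t$; $\tau$ is bounded.*

*Proof.* Since $p(t)=\Phi_t(x^*)-\Phi_t(z(t))$, the inequality follows from strong convexity. In particular, $z(t)$ is bounded. Moreover,

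$$t\,(\varphi(z(t))-\varphi^*)\le h^*-h(z(t))\le p(0).$$

Every weak cluster point of $z(t)$ as $t\to\infty$ therefore lies in $X^*$, and so $\liminf h(z(t))\ge h^*$. As $p(t)\le h^*-h(z(t))$, part (i) follows. By convexity, each statement in (ii) says that $p$ vanishes at some finite $t$. ∎

For instance, the problem $h(x)=(x-1)^2$, $\varphi(x)=x^2$ is used in [21] to show that partial calmness can fail. It has $p(t)=1/(1+t)$ and $\tau(s)=(1/s-1)_+$.

The points $z(t)$ may approach $x^*$ faster than the gap indicates. To take advantage of this, put

$$\hat p(t):=\sup_{u\ge t}\tfrac\sigma2\|z(u)-x^*\|^2\le p(t),\qquad \hat\tau(s):=\inf\{t>0:\hat p(t)\le s\}\le\tau(s).$$

Given a starting point $x_0$, let $D>0$ be any number with

$$D\ge\max\{\tfrac\sigma2\|x_0-x^*\|^2,\ p(0)\}. \tag{2.1}$$

We write $\kappa:=L_h/\sigma$ and $K(s):=\sqrt{\kappa+L_f\tau(s)/\sigma}$. Thus $\mathcal N(\varepsilon)=\int_\varepsilon^DK(s)\,ds/s$, and we set $\mathcal N(\varepsilon):=0$ for $\varepsilon\ge D$. Replacing $\tau$ by $\hat\tau$ defines $\hat K\le K$ and $\hat{\mathcal N}\le\mathcal N$.

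### 2.2. A basic estimate for inertial steps

**Lemma 2.3** ([1]; see [5] for these coefficients and for Hilbert spaces). *Let $\Psi=\psi_1+\psi_2$ have a minimizer $z$, where $\psi_1$ is convex with $L$-Lipschitz gradient and $\psi_2$ is proper, convex and lower semicontinuous. Starting from $y_1=u_0=x$, let*

$$u_i=\operatorname{prox}_{\psi_2/L}\big(y_i-\tfrac1L\nabla\psi_1(y_i)\big),\qquad y_{i+1}=u_i+\tfrac{i-1}{i+2}(u_i-u_{i-1}).$$

*Then $\Psi(u_i)-\Psi(z)\le 2L\|x-z\|^2/(i+1)^2$ for all $i\ge1$.*

## 3. The algorithm and convergence analysis

Put $m:=\lceil6\sqrt\kappa\,\rceil$. For each *level* $j=0,1,2,\dots$, set

$$t_j:=16^jL_h/L_f,\qquad \alpha_j:=\frac1{1+16^j},\qquad z_j:=z(t_j).$$

A *cycle at level $j$* starts from $y_1=u_0=x$ and performs the following step for $i=1,\dots,4^jm$:

$$\begin{cases}
u_i=\operatorname{prox}_{(1-\alpha_j)g/L_f}\Big(\alpha_j\big(y_i-\tfrac1{L_h}\nabla h(y_i)\big)+(1-\alpha_j)\big(y_i-\tfrac1{L_f}\nabla f(y_i)\big)\Big),\\[1mm]
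y_{i+1}=u_i+\tfrac{i-1}{i+2}(u_i-u_{i-1}).
\end{cases} \tag{3.1}$$

We denote its last iterate $u_{4^jm}$ by $G_jx$. A step has the same cost as one of iBiG-SAM. The proximal map is, however, applied after the averaging, which makes (3.1) a proximal gradient step for $\Phi_{t_j}$.

**Algorithm 3.1.**

- **Step 0.** Choose $x_0\in\mathcal H$ and set $J:=0$.
- **Step 1** (start of stage $J$). Set $x:=x_0$, $w:=0$ and $k:=0$.
- **Step 2** (probe). Let $\nu$ be the largest integer in $\{0,\dots,J\}$ such that $2^\nu$ divides $k$. Replace $w$ by the smallest maximizer of
$$6^{-l}\,\|G_lx-x\|\quad\text{over } l\in\{w,\dots,\nu\}.$$
- **Step 3** (work). Perform the update $x:=G_wx$ a total of $2^{J-w}$ times, and set $k:=k+2^w$. If $k<8\cdot2^J$, return to Step 2.
- **Step 4.** Output $G_Jx$, increase $J$ by one, and return to Step 1.

The counter $k$ is always a multiple of $2^w$. Hence the range in Step 2 is nonempty, and each stage ends with $k=8\cdot2^J$.

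We let $x_n$ be the latest output available after $n$ steps (3.1), counting the steps spent on probes. Before the first output, $x_n:=x_0$.

**Remark 3.1.** If the accuracy were fixed in advance, one could solve the penalized problems one after another to that accuracy. The difficulty is to serve all accuracies at once. The points $z_w,\dots,z_{a-1}$ may coincide while $z_a$ is far away, and then only a probe at level $a$ or higher shows that further work at level $w$ is wasted. Step 2 probes the expensive levels rarely enough to keep their cost bounded, and often enough to keep the waste bounded.

Comparing estimates across regularization levels is the idea of Lepskii's method [10], and the dyadic timetable resembles that of [11]. The restart schemes of [16, 17] adapt to unknown growth in single-level problems, at the price of logarithmic factors.

**Lemma 3.2.** *For all $j\ge0$ and $x\in\mathcal H$,*

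$$\Phi_{t_j}(G_jx)-\Phi_{t_j}(z_j)\le\tfrac\sigma9\|x-z_j\|^2,\qquad \|G_jx-z_j\|\le\tfrac12\|x-z_j\|, \tag{3.2}$$

*and*

$$\tfrac12\|x-z_j\|\le\|G_jx-x\|\le\tfrac32\|x-z_j\|. \tag{3.3}$$

*Proof.* The cycle is the scheme of Lemma 2.3 with $\psi_1=h+t_jf$, $\psi_2=t_jg$ and $L=(1+16^j)L_h$. We have $2L/(4^jm)^2\le4L_h/m^2\le\sigma/9$, which gives the first inequality. Strong convexity gives the second, and the triangle inequality gives (3.3). ∎

**Lemma 3.3.** *Stage $J$ takes at most $25\cdot4^Jm$ steps. If $x_n$ is the output of stage $J$, then $n<1000\cdot4^J\sqrt\kappa$.*

*Proof.* Level $l$ is probed only when $2^l$ divides $k$, hence at most $8\cdot2^{J-l}$ times. The probes thus take at most

$$\sum_{l=0}^J8\cdot2^{J-l}4^lm<16\cdot4^Jm$$

steps. Step 3 takes $2^Jm$ steps per unit increase of $k$, hence $8\cdot4^Jm$ in all. Step 4 takes $4^Jm$.

If stage $J+1$ is unfinished after $n$ steps, then $n<\frac{25}3\,4^{J+2}m$. It remains to use $m\le7\sqrt\kappa$. ∎

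The next lemma is the core of the analysis. The tolerance $\rho$ in it is unknown to the algorithm. We write $\log_2^+r:=\log_2\max\{r,1\}$.

**Lemma 3.4.** *Put $z_{-1}:=x_0$ and $\delta_j:=\|z_j-z_{j-1}\|$. If $\rho>0$ satisfies*

$$\sum_{j=0}^J4^j\log_2^+(\delta_j/\rho)\le4^J, \tag{3.4}$$

*then the point $x$ entering Step 4 of stage $J$ satisfies $\|x-z_J\|\le\frac{64}{63}\rho$.*

*Proof.* Put $\rho_j:=64^{j-J}\rho$, and call a level $j\le J$ *large* if $\delta_j>\rho_j$.

A *round* is one execution of Steps 2 and 3. Its level is the value $w$ chosen in Step 2, and $x$ and $k$ denote the point and the counter at its start. The round occupies the $2^w$ integers in $[k,k+2^w)$. These sets partition $\{0,\dots,8\cdot2^J-1\}$, and the levels of successive rounds do not decrease. Call a round *settled* if $\|x-z_w\|\le2\rho_w$.

*(a) In the first round of level $w$, we have $\|x-z_w\|\le2\delta_w$.*

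If $w=0$, then $x=x_0$ and this is clear. Otherwise $w-1$ was a competitor in Step 2, so $\|G_wx-x\|\ge6\|G_{w-1}x-x\|$. By (3.3), $\|x-z_{w-1}\|\le\frac12\|x-z_w\|$, and the triangle inequality gives the claim.

By (3.2), each round of level $w$ multiplies the distance to $z_w$ by at most $2^{-2^{J-w}}$. Consequently, a settled round is followed only by settled rounds as long as the level stays the same. Also, every round whose level is not large is settled.

*(b) In a settled round, no level $l$ with $w<l\le\nu$ is large.*

The choice of $w$ and (3.3) give $\|x-z_l\|\le3\cdot6^{l-w}\|x-z_w\|$ for $w\le l\le\nu$. For $w<l\le\nu$ we obtain

$$\delta_l\le\|x-z_l\|+\|x-z_{l-1}\|\le\tfrac72\,6^{l-w}\|x-z_w\|\le7\cdot6^{l-w}\rho_w\le\rho_l .$$

*(c) The unsettled rounds occupy at most $\frac{17}3\,2^J$ integers.*

By (a), there are at most $1+2^{j-J}\log_2^+(\delta_j/\rho_j)$ unsettled rounds of level $j$. Using (3.4) and $\sum_{i\ge0}i4^{-i}=\frac49$, we bound their total length by

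$$\sum_{j=0}^J2^j+2^{-J}\sum_{j=0}^J4^j\big(\log_2^+(\delta_j/\rho)+6(J-j)\big)\le\big(2+1+\tfrac83\big)2^J .$$

*(d) The settled rounds that have a large level above their own occupy fewer than $2\cdot2^J$ integers.*

Fix a large level $a$, and consider the settled rounds for which $a$ is the smallest large level exceeding $w$. By the observations after (a), these rounds are consecutive.

None of them starts at a multiple of $2^a$, since then $\nu\ge a$, contrary to (b). Since $2^w$ divides $k$ and $w<a$, no other integer in $[k,k+2^w)$ is a multiple of $2^a$ either. These rounds therefore occupy fewer than $2^a$ integers. Summing over $a\le J$ proves (d).

As $\frac{17}3+2<8$, some round is settled and has no large level above its own. The same is then true of all later rounds. After the last round, therefore, $\|x-z_w\|\le\rho_w$ and $\delta_j\le\rho_j$ for $w<j\le J$. Hence $\|x-z_J\|\le\sum_{j\le J}\rho_j\le\frac{64}{63}\rho$. ∎

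**Theorem 3.5.** *Let Assumption 2.1 and (2.1) hold. For every $\varepsilon\in(0,D]$, the sequence generated by Algorithm 3.1 has the following properties.*

- (i) *If $n\ge4000\,\hat{\mathcal N}(\varepsilon/8)$, then $\frac\sigma2\|x_n-x^*\|^2\le\varepsilon$.*
- (ii) *If $n\ge4000\,\mathcal N(\varepsilon/8)$, then*
$$\tfrac\sigma2\|x_n-x^*\|^2\le\varepsilon,\qquad|h(x_n)-h^*|\le\varepsilon,\qquad\varphi(x_n)-\varphi^*\le\frac{10^6L_f}{\sigma n^2}\,\varepsilon. \tag{3.5}$$

*Proof.* (i) Put $\omega:=\varepsilon/4$. Since $\hat K$ is nonincreasing,

$$\hat{\mathcal N}(\omega/2)\ge\hat K(\omega)\ln2\ge\sqrt\kappa\,\ln2 .$$

Hence $n\ge25m$, so $x_n$ is the output of some stage $J$. By Lemma 3.3,

$$4^J\sqrt\kappa>4\,\hat{\mathcal N}(\omega/2)>2\hat K(\omega). \tag{3.6}$$

Squaring gives $t_J>4\hat\tau(\omega)$, and so $\frac\sigma2\|z_J-x^*\|^2\le\omega$.

We now verify (3.4) for $\rho:=\sqrt{8\omega/\sigma}$. Let $b_{-1}:=D$ and $b_j:=\hat p(t_j)\le D$. Both $z_{j-1}$ and $z_j$ lie within $\sqrt{2b_{j-1}/\sigma}$ of $x^*$. Thus $\delta_j/\rho\le\sqrt{b_{j-1}/\omega}$, and

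$$\log_2^+(\delta_j/\rho)\le\frac1{2\ln2}\int_\omega^D\mathbf 1_{\{s<b_{j-1}\}}\frac{ds}s .$$

If $j\ge1$ and $s<b_{j-1}$, then $\hat\tau(s)\ge t_{j-1}$, whence $4^j\le4\hat K(s)/\sqrt\kappa$. The last inequality also holds for $j=0$. For fixed $s$, the sum of $4^j$ over all $j$ with $s<b_{j-1}$ is therefore at most $\frac{16}3\hat K(s)/\sqrt\kappa$. By (3.6),

$$\sum_{j=0}^J4^j\log_2^+(\delta_j/\rho)\le\frac8{3\ln2}\,\frac{\hat{\mathcal N}(\omega)}{\sqrt\kappa}\le\frac{4\hat{\mathcal N}(\omega)}{\sqrt\kappa}\le4^J .$$

Lemma 3.4 and (3.2) now yield

$$\tfrac\sigma2\|x_n-z_J\|^2\le\Phi_{t_J}(x_n)-\Phi_{t_J}(z_J)\le\tfrac\sigma9\big(\tfrac{64}{63}\big)^2\rho^2\le\omega . \tag{3.7}$$

By the triangle inequality, $\frac\sigma2\|x_n-x^*\|^2\le4\omega=\varepsilon$.

(ii) Since $\mathcal N\ge\hat{\mathcal N}$, everything above applies. In addition, (3.6) holds without hats, so $t_J>4\tau(\omega)$ and $p(t_J/2)\le\omega$. Put

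$$A:=h(x_n)-h^*,\qquad B:=t_J(\varphi(x_n)-\varphi^*)\ge0 .$$

From (3.7) and $\Phi_{t_J}(z_J)\le h^*$ we get $A+B\le\omega$. From $p(t_J/2)\le\omega$ we get $A+B/2\ge-\omega$. Hence $B\le4\omega$ and $-3\omega\le A\le\omega$. Finally, Lemma 3.3 gives $t_J=16^J\kappa\sigma/L_f>\sigma n^2/(10^6L_f)$. ∎

**Corollary 3.6.** *Under Assumption 2.1, $x_n\to x^*$ in norm and $\varphi(x_n)-\varphi^*=o(n^{-2})$. If the problem is partially calm and $t^*:=\sup\tau$, then (3.5) holds with*

$$\varepsilon=8D\exp\Big(-\frac n{4000}\sqrt{\frac\sigma{L_h+t^*L_f}}\Big)$$

*whenever this number is at most $D$.*

*Proof.* The first assertion holds because $\mathcal N$ is finite at every positive argument. For the second, use $\mathcal N(\varepsilon/8)\le\sqrt{(L_h+t^*L_f)/\sigma}\,\ln(8D/\varepsilon)$. ∎

**Remark 3.7.** The iterates of iBiG-SAM do not benefit from partial calmness in this way. In the notation of [21], they satisfy

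$$x_{n+1}=\alpha_n(I-\gamma\nabla h)y_n+(1-\alpha_n)T_\lambda y_n,\qquad\|y_n-x_n\|=o(\alpha_n),\qquad\textstyle\sum\alpha_n=\infty .$$

Both operators are nonexpansive and $T_\lambda x^*=x^*$. Hence $\|x_{n+1}-x^*+\alpha_n\gamma\nabla h(x^*)\|\le\|y_n-x^*\|$, and so

$$\|x_{n+1}-x^*\|+\|x_n-x^*\|\ge\big(\gamma\|\nabla h(x^*)\|-o(1)\big)\alpha_n .$$

Whenever $\nabla h(x^*)\ne0$, the errors of these iterates are not even summable.

## 4. Lower bounds

Fix $L_f,\sigma,D>0$, a constant $L_h\ge2\sigma$, and a nonincreasing function $\bar\tau:(0,D]\to[0,\infty)$. Let $\mathcal P(\bar\tau)$ consist of all problems, in any Hilbert space, that satisfy Assumption 2.1, condition (2.1) with $x_0=0$, and $\tau\le\bar\tau$ on $(0,D]$.

Define $\bar K$ and $\bar{\mathcal N}$ from $\bar\tau$ as before. By Theorem 3.5, Algorithm 3.1 attains (3.5) on this class after $4000\,\bar{\mathcal N}(\varepsilon/8)$ steps.

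A *first-order method* is given the space, the constants, $\bar\tau$ and the whole function $g$. In its $k$th call it submits an arbitrary point $y_k$ and receives the values and gradients of $f$ and $h$ there. Its output $x_k$ and its next query $y_{k+1}$ are measurable functions of the first $k$ answers and of a random seed.

We use the chain technique of [14, 15], with flat regions to handle randomization as in [23]. The idea of letting the multiplier of a ball constraint govern the rate appears in lower bounds for trust-region problems [4]. Here every link of the chain receives its own ball and its own multiplier, which lets us follow an arbitrary profile.

Let $\mathcal H=\bigoplus_i\mathbb R^{d_i}$ be a finite or infinite Hilbert sum with blocks $x^{(1)},x^{(2)},\dots$, and let $v_i\in\mathbb R^{d_i}$ be unit vectors. Fix $R>0$ and, for $i\ge2$, numbers $\theta_i\in(0,1]$ and $\eta_i>0$. Consider the affine function

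$$\ell_i:=\theta_i\langle v_{i-1},x^{(i-1)}\rangle-\langle v_i,x^{(i)}\rangle-\eta_i$$

of the pair $(x^{(i-1)},x^{(i)})$. In the space of such pairs, let $B_i$ be the closed ball of radius $R$ about the origin, and let $C_i:=B_i\cap\{\ell_i\le0\}$. Put

$$F_i(x):=\tfrac18(1+\theta_i^2)\operatorname{dist}^2\big((x^{(i-1)},x^{(i)}),C_i\big),\qquad i\ge2 .$$

Each $F_i$ is convex, has a $\frac12$-Lipschitz gradient, and vanishes at $0$ together with its gradient. Terms whose indices have the same parity involve disjoint blocks. Hence $\sum_{i\ge2}F_i$ is finite and convex, with a $1$-Lipschitz gradient. This remains true if we add a convex function $F_1$ of $x^{(1)}$ with a $\frac12$-Lipschitz gradient.

**Lemma 4.1.** *Suppose that $g$ does not depend on $v=(v_i)$. Suppose also that each of $f$ and $h$ is a fixed multiple of $\sum_{i\ge2}F_i$ plus a function that depends on $v$ only through $v_1$. If the $d_i$ are large enough, then for every first-order method there is a choice of $v$ such that, with probability at least $\frac12$,*

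$$\|x_n^{(i)}-rv_i\|^2\ge\tfrac34r^2\qquad\text{for all }n\ge0,\ i>n,\ r\ge0 . \tag{4.1}$$

*Proof.* Let $c_i:=\min\{\frac12,\frac{\eta_i}{2R},\frac{\eta_{i+1}}{2R}\}$, omitting undefined entries, and take $d_i\ge i\,2^{i+2}/c_i^2$. Draw the $v_i$ independently and uniformly from the unit spheres.

Consider an auxiliary run in which the $k$th call is answered with $C_i$ replaced by $B_i$ for all $i>k$. That answer involves only $v_1,\dots,v_k$. In this run, $y_k$ and $x_{k-1}$ are therefore independent of $v_i$ for $i\ge k$. Let $\mathcal E$ be the event that

$$|\langle v_i,u^{(i)}\rangle|\le c_i\|u^{(i)}\|\qquad\text{for all }k\ge1,\ i\ge k,\ u\in\{y_k,x_{k-1}\}.$$

By Chebyshev's inequality, $\mathcal E$ fails with probability at most $\sum_i2i/(d_ic_i^2)\le\frac12$.

Assume that $\mathcal E$ holds, and let $i>k$. The projection of $(y_k^{(i-1)},y_k^{(i)})$ onto $B_i$ is a nonnegative multiple of this pair. At the projection, $\ell_i\le(c_{i-1}+c_i)R-\eta_i\le0$. It therefore lies in $C_i$ and is also the projection onto $C_i$. So the auxiliary values and gradients are the true ones, and by induction the auxiliary run is the true run.

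For $i>n$ we then have

$$\|x_n^{(i)}-rv_i\|^2\ge\|x_n^{(i)}\|^2-r\|x_n^{(i)}\|+r^2\ge\tfrac34r^2 .$$

By Fubini's theorem, there is a fixed $v$ for which $\mathcal E$ has probability at least $\frac12$ over the seed. ∎

**Theorem 4.2.** *Let $L_h\ge2\sigma$ and let $\bar\tau$ be nonincreasing. For every first-order method there is a problem in $\mathcal P(\bar\tau)$, posed on $\ell^2$, for which the following holds with probability at least $\frac12$. For all $n\ge0$ and all $\varepsilon>0$,*

$$\tfrac\sigma2\|x_n-x^*\|^2\le\varepsilon\quad\Longrightarrow\quad n\ge\tfrac1{28}\,\bar{\mathcal N}(200\varepsilon). \tag{4.2}$$

*If (4.2) is required for only one prescribed $\varepsilon$, the problem can be taken finite dimensional.*

*Proof.* **Construction.** Starting from $E_1:=D$, define

$$K_i:=\bar K(E_i),\qquad\beta_i:=7/K_i,\qquad q_i:=1+2\beta_i,\qquad E_{i+1}:=E_i/q_i^2 .$$

The $K_i$ are nondecreasing and at least $\sqrt2$. So $\beta_i$ and $q_i$ are nonincreasing, and $q_i<11$. Moreover $E_i\to0$, because a positive limit $E$ would give $q_i\ge1+14/\bar K(E)$ for all $i$.

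Define $r_i>0$ by $\frac\sigma2r_i^2=E_i-E_{i+1}=E_i(1-q_i^{-2})$. Then

$$\tfrac\sigma2\sum_{l\ge i}r_l^2=E_i,\qquad r_{i+1}\le r_i/q_i . \tag{4.3}$$

Take $R:=\sqrt{2D/\sigma}$ and, for $i\ge2$, take $\theta_i:=q_ir_i/r_{i-1}\le1$ and $\eta_i:=\beta_ir_i$. Set

$$F_1(x):=\tfrac18\big((1+\beta_1)r_1-\langle v_1,x^{(1)}\rangle\big)^2,\qquad F:=\sum_{i\ge1}F_i .$$

Let $f:=L_fF$ and $h:=\frac\sigma2\|\cdot\|^2+(L_h-\sigma)F$. Let $g$ be the indicator function of $\{x:\|x^{(i)}\|\le r_i\text{ for all }i\}$. Parts (a)–(c) of Assumption 2.1 hold, as do the hypotheses of Lemma 4.1.

**The solution.** Put $\bar x:=(r_iv_i)_i$, so that $\|\bar x\|=R$ and $\ell_i(\bar x)=\beta_ir_i$. The half-space $\{\ell_i\le0\}$ contains the origin, so projecting onto it does not increase norms. The projection of $(\bar x^{(i-1)},\bar x^{(i)})$ onto this half-space thus lies in $B_i$ and equals the projection onto $C_i$. It follows that

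$$\nabla F_i(\bar x)=\tfrac14\beta_ir_i\,(\theta_iv_{i-1},-v_i)\quad(i\ge2),\qquad\nabla F_1(\bar x)=-\tfrac14\beta_1r_1v_1 .$$

The $i$th block of $\nabla F(\bar x)$ is therefore $-\mu_ir_iv_i$, where, by (4.3),

$$\mu_i=\frac14\Big(\beta_i-\theta_{i+1}\beta_{i+1}\frac{r_{i+1}}{r_i}\Big)\ge\frac{\beta_i}4\Big(1-\frac1{q_i}\Big)=\frac{\beta_i^2}{2q_i}\ge\frac2{K_i^2}. \tag{4.4}$$

For $x\in\operatorname{dom}g$, put $a_i:=r_i(r_i-\langle v_i,x^{(i)}\rangle)\ge0$. Convexity gives

$$F(x)-F(\bar x)\ge\sum_i\mu_ia_i . \tag{4.5}$$

All the $a_i$ vanish only at $x=\bar x$. Hence $X^*=\{\bar x\}$, $x^*=\bar x$ and $\frac\sigma2\|x^*\|^2=D$.

**The profile.** For $x\in\operatorname{dom}g$ and $t\ge0$, inequality (4.5) gives

$$h^*-\Phi_t(x)\le\sum_i\Big[\tfrac\sigma2\big(r_i^2-\|x^{(i)}\|^2\big)-(L_h-\sigma+tL_f)\mu_ia_i\Big]. \tag{4.6}$$

The $i$th bracket is at most $\frac\sigma2r_i^2$, so $p(0)\le D$.

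Now let $s\in(0,D]$ and $t=\bar\tau(s)$. Then

$$L_h-\sigma+tL_f=\sigma(\bar K(s)^2-1)\ge\tfrac\sigma2\bar K(s)^2 .$$

If $E_i>s$, then $\bar K(s)\ge K_i$, and (4.4) gives $(L_h-\sigma+tL_f)\mu_i\ge\sigma$. Expanding $\|x^{(i)}-r_iv_i\|^2\ge0$ gives $r_i^2-\|x^{(i)}\|^2\le2a_i$. The $i$th bracket in (4.6) is therefore nonpositive.

By (4.3), the brackets with $E_i\le s$ add up to at most $s$. Thus $p(\bar\tau(s))\le s$, and the problem belongs to $\mathcal P(\bar\tau)$.

**Counting the calls.** If $121E_{i+1}\le s\le D$, then $s\ge E_i$ and $\bar K(s)\le K_i$. The intervals $[121E_{i+1},121E_i]$ with $i\le n$ cover $[121E_{n+1},D]$. Hence

$$\bar{\mathcal N}(121E_{n+1})\le\sum_{i=1}^n2K_i\ln q_i\le\sum_{i=1}^n4K_i\beta_i=28n . \tag{4.7}$$

Choose $v$ by Lemma 4.1. When (4.1) holds, $\frac\sigma2\|x_n-x^*\|^2\ge\frac34E_{n+1}$ for all $n$. The left side of (4.2) then forces $E_{n+1}\le\frac43\varepsilon$, and (4.7) gives the right side.

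For a single $\varepsilon$, keep only the first $M$ blocks, where $E_{M+1}\le\varepsilon/4$. This increases $\mu_M$ and decreases the sums in (4.3), so the problem stays in $\mathcal P(\bar\tau)$. The left side of (4.2) now forces $E_{n+1}\le(\frac43+\frac14)\varepsilon$. Since $121(\frac43+\frac14)<200$, the conclusion follows again. ∎

**Corollary 4.3.** *Let $L_h\ge2\sigma$. Some first-order method converges R-linearly to $x^*$ on every problem of $\mathcal P(\bar\tau)$ if and only if $\bar\tau$ is bounded. The rate may depend on the problem, and convergence of a randomized method is understood almost surely.*

*Proof.* Sufficiency is Corollary 3.6. If $\bar\tau$ is unbounded, then $\bar{\mathcal N}(\varepsilon)/\ln(1/\varepsilon)\to\infty$ as $\varepsilon\to0$. An estimate $\frac\sigma2\|x_n-x^*\|^2\le Ce^{-cn}$ with $c>0$ then contradicts (4.2) for large $n$. ∎

**Remark 4.4.** The lower bound also applies to accuracy measured by the two objective values together. Let $t>0$ with $t\ge\bar\tau(\varepsilon)$, and suppose that $h(x)-h^*\le\varepsilon$ and $\varphi(x)-\varphi^*\le\varepsilon/t$. Then $\Phi_t(x)-\Phi_t(z(t))\le3\varepsilon$. By strong convexity and Lemma 2.2,

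$$\tfrac\sigma2\|x-x^*\|^2\le(\sqrt3+1)^2\varepsilon<8\varepsilon .$$

In Theorem 4.2, the inner problem has a single solution, which is hard to find. The next result treats majorants that grow at least like $1/s$. For these, the part of (1.4) due to the profile is needed even if $g=0$ and an exact inner solution is known.

**Proposition 4.5.** *Suppose that $s\bar\tau(s)$ is nonincreasing, $0<\varepsilon\le D/39$ and $L_f\bar\tau(24\varepsilon)\ge2\sigma$. For every first-order method there is a finite dimensional problem in $\mathcal P(\bar\tau)$, with $g=0$ and $0\in X^*$, for which the following holds with probability at least $\frac12$. Whenever $\frac\sigma2\|x_n-x^*\|^2\le\varepsilon$,*

$$n\ge\frac13\sqrt{\frac{L_f\bar\tau(24\varepsilon)}\sigma}\ge\frac16\int_{24\varepsilon}^D\sqrt{\frac{L_f\bar\tau(s)}\sigma}\,\frac{ds}s .$$

*Proof.* Use $M+1$ blocks, where $M:=\lfloor\sqrt{L_f\bar\tau(24\varepsilon)/(2\sigma)}\rfloor\ge1$. Define $\rho>0$ by $\sigma M\rho^2=6\varepsilon$, and put

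$$r_1:=3\rho\sqrt M,\qquad r_i:=\rho\Big(2-\frac{i-2}M\Big)\in(\rho,2\rho]\quad(2\le i\le M+1).$$

Take $\theta_2:=M^{-1/2}$ and $\eta_2:=\rho$. For $i\ge3$, take $\theta_i:=1$ and $\eta_i:=\rho/M$. Let $\bar x:=(r_iv_i)_i$ and $R:=\|\bar x\|$. For $i\ge2$, let $\mu_i:=\sigma\sum_{l\ge i}r_l\le2\sigma M\rho$. Regarding $v_1$ as an element of $\mathcal H$, set

$$f:=L_f\sum_{i\ge2}F_i,\qquad g:=0,\qquad h(x):=\tfrac\sigma2\big\|x-(r_1+\theta_2\mu_2/\sigma)v_1\big\|^2 .$$

All the $\ell_i$ vanish at $\bar x$, so $f(\bar x)=f(0)=0=\varphi^*$. Block by block, $\nabla h(\bar x)+\sum_i\mu_i\nabla\ell_i=0$, and therefore $h\ge h(\bar x)-\sum_i\mu_i\ell_i$. Since $\ell_i\le0$ on $X^*$, we get $x^*=\bar x$. Direct computation gives $\frac\sigma2\|x^*\|^2\le39\varepsilon$ and $p(0)=h^*\le24\varepsilon$.

Because $F_i\ge\frac18(\ell_i)_+^2$, we have for $t>0$

$$p(t)\le\sum_{i\ge2}\max_{\ell\ge0}\Big(\mu_i\ell-\frac{tL_f}8\ell^2\Big)=\frac2{tL_f}\sum_{i\ge2}\mu_i^2\le\frac{48\sigma M^2\varepsilon}{tL_f}\le\frac{24\varepsilon\,\bar\tau(24\varepsilon)}t .$$

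For $s\le24\varepsilon$, monotonicity of $s\bar\tau(s)$ now gives $p(\bar\tau(s))\le s$. For larger $s$, this follows from $p(0)\le24\varepsilon$. So the problem lies in $\mathcal P(\bar\tau)$.

Choose $v$ by Lemma 4.1. If $n\le M/2+1$, then (4.1) applies to at least $M/2$ blocks with $i\ge2$, and

$$\tfrac\sigma2\|x_n-x^*\|^2\ge\tfrac3{16}\sigma M\rho^2>\varepsilon .$$

This proves the first inequality. The second follows from $\bar\tau(s)\le24\varepsilon\,\bar\tau(24\varepsilon)/s$ for $s\ge24\varepsilon$. ∎

## 5. Examples

The algorithm is the same in both examples. It is given none of the constants that appear in them beyond $L_f$, $L_h$ and $\sigma$.

**Example 5.1** (growth conditions). Suppose that $\varphi-\varphi^*\ge c\operatorname{dist}(\cdot,X^*)^r$ near $x^*$, with $c>0$ and $r\ge1$. Convexity of $h$ and optimality of $x^*$ give

$$h^*-h(x)\le\|\nabla h(x^*)\|\operatorname{dist}(x,X^*).$$

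Since $z(t)\to x^*$, we have for large $t$

$$p(t)\le\sup_{d\ge0}\big(\|\nabla h(x^*)\|\,d-tc\,d^r\big).$$

For $r=1$ the problem is partially calm, and convergence is linear. For $r>1$ we get $\tau(s)=O(s^{1-r})$, and Theorem 3.5(ii) yields

$$\|x_n-x^*\|^2+|h(x_n)-h^*|=O\big(n^{-2/(r-1)}\big),\qquad\varphi(x_n)-\varphi^*=O\big(n^{-2r/(r-1)}\big).$$

A growth condition carries more information than the profile it implies. We do not claim that these rates are optimal on the smaller classes defined by growth.

**Example 5.2** (nonnegative least squares and LASSO). Let $\mathcal H=\mathbb R^d$, let $f$ be convex quadratic and let $g$ be polyhedral. This covers both test classes of [21]. We first show that $\|z(t)-x^*\|=O(1/t)$.

The graph of $\partial\varphi$ is a finite union of convex polyhedra. One of them contains $(z,v)$, where $z:=z(t)$ and $v:=-\nabla h(z)/t=O(1/t)$. Projections of polyhedra are closed, so for large $t$ this polyhedron meets $\mathbb R^d\times\{0\}$.

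By Hoffman's bound [9], the distance to the solution set of a consistent linear system is at most a constant times the residual. The polyhedron therefore contains a point $(x',0)$ with $\|x'-z\|=O(1/t)$. In particular $x'\in X^*$, so $\langle\nabla h(x^*),x'-x^*\rangle\ge0$.

The segment from $(x',0)$ to $(z,v)$ lies in the graph. Monotonicity against $(x^*,0)$ gives $\langle v,x'+s(z-x')-x^*\rangle\ge0$ for $s\in(0,1]$. Letting $s\to0$, we obtain $\langle\nabla h(z),x'-x^*\rangle\le0$. Hence

$$\sigma\|z-x^*\|^2\le\langle\nabla h(z)-\nabla h(x^*),z-x'\rangle\le L_h\|z-x^*\|\,\|z-x'\|,$$

which proves the claim.

It follows that $\hat\tau(s)=O(s^{-1/2})$. Since $p(t)\le\|\nabla h(x^*)\|\,\|z(t)-x^*\|$, we also have $\tau(s)=O(s^{-1})$. The two parts of Theorem 3.5 give

$$\|x_n-x^*\|=O(n^{-2}),\qquad|h(x_n)-h^*|=O(n^{-2}),\qquad\varphi(x_n)-\varphi^*=O(n^{-4}).$$

For comparison, the experiments of [21] use weights of order $1/n$. By Remark 3.7, the distance of those iterates to $x^*$ is not $o(1/n)$ unless $\nabla h(x^*)=0$.

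## 6. Concluding remarks

For a smooth strongly convex outer objective with $L_h\ge2\sigma$, the integral (1.4) gives the dimension-free first-order complexity of every class defined by a majorant of the calmness profile. This holds up to absolute constants in the step count and the accuracy. One inertial method attains the bound for all these classes and all accuracies at once. Among these classes, linear convergence is possible exactly for those that impose partial calmness.

The results have three limits. The constants are large and have not been optimized, and we make no claim about practical performance. The method reaches each accuracy without knowing the profile, but it does not certify that it has done so. Finally, the lower bounds need high dimension, so the complexity for a given profile in a fixed dimension is not determined here.

## References

1. A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).
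2. R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.
3. A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.* 15 (2005).
4. Y. Carmon and J. C. Duchi, Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems, *NeurIPS* (2018).
5. A. Chambolle and C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", *J. Optim. Theory Appl.* 166 (2015).
6. P. Chen, X. Shi, R. Jiang and J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, arXiv:2402.02155.
7. M. C. Ferris and O. L. Mangasarian, Finite perturbation of convex programs, *Appl. Math. Optim.* 23 (1991).
8. M. P. Friedlander and P. Tseng, Exact regularization of convex programs, *SIAM J. Optim.* 18 (2007).
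9. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
10. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990).
11. M. Luby, A. Sinclair and D. Zuckerman, Optimal speedup of Las Vegas algorithms, *Inform. Process. Lett.* 47 (1993).
12. O. L. Mangasarian and R. R. Meyer, Nonlinear perturbation of linear programs, *SIAM J. Control Optim.* 17 (1979).
13. R. Merchav, S. Sabach and M. Teboulle, Dynamic FISTA for convex composite bi-level optimization, arXiv:2407.21221.
14. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
16. J. Renegar and B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, *Found. Comput. Math.* 22 (2022).
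17. V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM J. Optim.* 30 (2020).
18. S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27 (2017).
19. S. Samadi, D. Burbano and F. Yousefian, Achieving optimal complexity guarantees for a class of bilevel convex optimization problems, arXiv:2310.12247.
20. Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, arXiv:2611.40145.
21. Y. Shehu, P. T. Vuong and A. Zemkoho, An inertial extrapolation method for convex simple bilevel optimization, arXiv:1809.06250.
22. M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.* 14 (2007).
23. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS* (2016).
24. J. J. Ye and D. L. Zhu, Optimality conditions for bilevel programming problems, *Optimization* 33 (1995).
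25. H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.
26. *Sharp regularization bounds for simple bilevel optimization: a value function approach*, preprint, arXiv:2612.28016.
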